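\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{open}{Open Question}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dist}{\mathrm{dist}}

\title{The Limits of Fairness by Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is individually fair \emph{by construction} if it is assembled
from nonexpansive parts, so that the Lipschitz condition holds by composition.
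We prove, with no complexity assumption, that this discipline can forfeit
nearly all the utility that fairness permits. Individuals are points of
$[-1,1]^n$, and the metric is a multiple of the $\ell_p$ distance for a fixed
finite $p$. For infinitely many $n$ we give an explicit task on which a ReLU
network of polynomial size is exactly fair and has error $o(1)$. Yet a circuit
of arbitrary nonexpansive gates of bounded arity, of any depth, needs
$2^{\tilde\Omega(n^{1/6})}$ gates to beat random guessing by a constant. With
$2^{n^\eta}$ gates it can do so only if the fairness constraint is relaxed by a
factor $\tilde\Omega(n^{1/3-2\eta})$. For $p=2$ these bounds apply to
spectrally normalized networks and to networks certified by the LipSDP
relaxation.

The cause is general. If every $t$ features of a group are independent and
uniform, then a classifier of size $s$ that is fair by construction for the
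normalized $\ell_p$ distance satisfies statistical parity between that group
and the uniform population, up to bias $O(t^{-1/3}\log^2(ns))$. This holds
however large the Earthmover distance is. The proof builds a cheap solution to
the Earthmover problem that uses negative mass, placed where no single gate can
detect it.
\end{abstract}

\section{Introduction}

Suppose that a lender and a regulator have agreed on a metric that says which
applicants are similar. Dwork, Hardt, Pitassi, Reingold and Zemel~\cite{DHPRZ}
call the lender's classifier fair if it is Lipschitz for this metric, and they
find the best fair classifier with a linear program. The program has variables
for every individual. When an individual may be any vector of $n$ features, it
is far too large to write down, and the regulator cannot check a proposed
classifier on every pair of applicants either.

The usual remedy is modular design. One uses only components that do not
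increase distances, such as matrices of norm at most one and $1$-Lipschitz
activations. The classifier is then fair whatever parameters training
produces, and the regulator can inspect one component at a time. We ask what
this costs:
\begin{quote}
If a task has an efficient, accurate and fair classifier, does it have one of
comparable size whose fairness follows from that of its parts?
\end{quote}
We show that it need not, even if size exponential in a power of $n$ and a
polynomial relaxation of the fairness constraint are both allowed.

\subsection{Key Elements of Our Results}

In this overview the exponent $p\in[1,\infty)$ of the metric and the arity of
the gates are constants. The theorems give the dependence on both.

\paragraph{A general model of modular design.}
An \emph{$\ell_p$-circuit} applies a sequence of gates to a register of real
numbers. A gate is any nonexpansive map of a few coordinates. It need not even
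be computable, and depth and precision are unrestricted. For $p=2$ the model
contains networks with spectrally normalized weights and ReLU or MaxMin
activations. We also treat networks with unconstrained weights whose Lipschitz
constant is certified by the semidefinite program LipSDP
(Section~\ref{sec:model}).

\paragraph{Fairness is more powerful than fairness by construction.}
In Section~\ref{sec:separation} we define, for infinitely many $n$, a group $S$
of qualified individuals in $[-1,1]^n$ and a metric that is a multiple of the
$\ell_p$ distance. A ReLU network of polynomial size is fair on the whole cube
and tells $S$ from the uniform population with error $o(1)$. Every classifier
of size $s$ that is fair by construction has error at least
\[
\tfrac12-O\bigl(n^{-1/3}\log^3 n\,\log^2(ns)\bigr).
\]
The bound applies to every classifier for the task, so retraining does not
help, and neither does a change of architecture within the model.

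\paragraph{Bounded independence forces statistical parity.}
For a metric bounded by one, the largest disparity that a fair classifier can
create between two groups equals their Earthmover distance~\cite{DHPRZ}. For
modular classifiers the answer is different. Let every $t$ features of $S$ be
independent and uniform, and use the metric $n^{-1/p}\|x-y\|_p$.
Theorem~\ref{thm:parity} shows that circuits of size $s$ satisfy parity between
$S$ and the uniform population up to bias $O(t^{-1/3}\log^2(ns))$. Nothing else
about $S$ matters.

\paragraph{Moving negative amounts of earth.}
The Earthmover bound uses nonnegativity of the transport plan. To pass through
one gate, it is essentially enough that the plan be nearly nonnegative on
product sets $A\times B$ (Section~\ref{sec:signed}). Signed plans with this
property can be much cheaper than true ones. We obtain one by truncating the
Hermite expansion of a Gaussian noise kernel. Its positivity comes from our
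main technical lemma: after a little Gaussian smoothing, every
$[0,1]$-valued function is exponentially close to the square of a polynomial
whose degree does not depend on the dimension (Lemma~\ref{lem:square}).

\subsection{Discussion: The Scope of the Lower Bound}

Our hard group comes from an error-correcting code, and we do not suggest that
real populations resemble it. The example rules out a general method for
converting efficient fair classifiers into modular ones. It does not rule out
every way of establishing fairness: our own classifier has a short proof of
fairness, of a different kind. For $p=\infty$ our bound deteriorates
polynomially with the depth, so it is informative only up to depth a small
power of $n$. We do not claim that the exponents $1/3$ and $1/6$ are optimal.

\subsection{Related Work}

Certified individual fairness has been pursued through learned
representations~\cite{RBFV} and randomized smoothing~\cite{YF}. Norm-constrained
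networks~\cite{CBGDU,ALG} and semidefinite certificates~\cite{FRHMP,AHDAH} are
standard in adversarial robustness, and sensitivity in differential privacy is
tracked by similar composition rules~\cite{RP}. Rothblum and Yona~\cite{RY}
show, under a cryptographic assumption, that perfectly fair learning can be
intractable. Degwekar, Nakkiran and Vaikuntanathan~\cite{DNV} combine codes
with hardness assumptions to make robust classification difficult. We use codes
for a similar purpose, to create a large margin.

Several limitations of Lipschitz networks are known. Some concern particular
activations~\cite{HCC,ALG}. Zhang, Jiang, He and Wang~\cite{ZJHW} prove
impossibility results and linear depth bounds in the $\ell_\infty$ setting.
Huang~\cite{Huang} proves that spectrally constrained networks with monotone
coordinatewise activations need depth $\Omega(1/\epsilon)$ to certify radii
within $\epsilon$ of optimal. We know of no earlier superpolynomial size bound
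for an efficiently computable function against Euclidean Lipschitz networks of
unrestricted depth. Without a norm constraint, such bounds face
complexity-theoretic barriers~\cite{VRPS}. In form, our separation is analogous
to Tardos's separation of monotone from general circuits~\cite{Tardos}, and our
parity theorem to Braverman's theorem that bounded independence fools
$\mathrm{AC}^0$~\cite{Braverman}.

The proof borrows several ideas. Testing a slack matrix against a functional
that is nearly nonnegative on rectangles is a standard method for extended
formulations~\cite{Yannakakis,KMR}. Hrube\v{s}~\cite{Hrubes} relates Boolean
circuit size to the nonnegative rank of shifted distance matrices.
Approximation by low-degree squares is central to the work of Lee, Raghavendra
and Steurer~\cite{LRS}. Bounds on derivatives relative to the value of a
function are used to fool polynomial threshold functions~\cite{OST}. Our
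passage from $L^2$ to $L^4$ approximation is a dual form of the conformal
mapping arguments of Mendel and Naor~\cite{MN} and of Eskenazis and
Ivanisvili~\cite{EI}.

\section{Formulation of the Problem}\label{sec:model}

The set of individuals is $V=[-1,1]^n$ with $n\ge2$, and $U$ is the uniform
distribution on $V$. All sets and functions are Borel. Constants in $O(\cdot)$
are absolute unless we say otherwise, and $\tilde\Omega$ hides powers of
$\log n$.

We describe a binary classifier by its acceptance probability
$M\colon V\to[0,1]$. It is \emph{fair} for a metric $d$ if
$|M(x)-M(y)|\le d(x,y)$ for all $x,y$. This is the Lipschitz condition
of~\cite{DHPRZ} for statistical distance. For a distribution $S$ on $V$ and a
bounded function $f$, put
\[
\bias_S(f)=|\E_S f-\E_U f|.
\]
If $S$ is a protected group, small bias is statistical parity. If $S$ is the
group of qualified individuals, small bias is poor utility: when half the
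applicants come from $S$ and should be accepted, and the other half come from
$U$ and should be rejected, the error of $M$ is at least $(1-\bias_S(M))/2$.

\begin{definition}[Fairness by construction]
Let $1\le p<\infty$, $k\ge2$ and $s\ge1$. An \emph{$\ell_p$-circuit} of size $s$
and arity $k$ has a register of real coordinates, initially $(x,0,\dots,0)$,
and applies $s$ gates in turn. A gate acts on a fixed set of $j\le k$
coordinates. It replaces their content $a$ by $G(a)$, where
$G\colon\R^j\to\R^j$ is any map with
\[
\|G(a)-G(a')\|_p\le\|a-a'\|_p\qquad\text{for all }a,a'.
\]
The output is a designated coordinate. A classifier $M$ is \emph{fair by
construction} for the metric $\lambda\|x-y\|_p$ if it is given as $\lambda$
times the output of such a circuit.
\end{definition}

\subsection{Example: Norm-constrained networks}

An \emph{$\ell_p$-network} of arity $k$ is a composition of layers with a scalar
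output. A layer is either an affine map of $\ell_p\to\ell_p$ norm at most one,
or it divides the coordinates into groups of size at most $k$ and applies an
$\ell_p$-nonexpansive map to each. The depth is the number of layers. The size
is the total number of coordinates in all layers, including the input. If the
layers instead have Lipschitz constants with product $\Lambda$, rescaling them
shows that the function is $\Lambda$ times an $\ell_p$-network.

\begin{lemma}\label{lem:networks}
Let $f$ be an $\ell_p$-network of size $s$, depth $L$ and arity $k\ge2$. If
$p\in\{1,2\}$, then $f$ is computed by an $\ell_p$-circuit of size $O(s^2)$ and
arity $k$. If $p=\infty$, then $f/2$ is computed by an $\ell_{p'}$-circuit of
size $O(s^2)$ and arity $k$, where $p'=L\log_2s$.
\end{lemma}

\begin{proof}
For finite $p$, activations and translations are already gates. For $p=2$, the
singular value decomposition writes a matrix of norm at most one as a product
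of planar rotations and of scalings of single coordinates by numbers in
$[-1,1]$. The number of factors is quadratic in its dimensions.

The gate $(a,b)\mapsto(\theta^{1/p}a,(1-\theta)^{1/p}a)$, with
$\theta\in[0,1]$, splits a coordinate. For $p=1$, each column of a matrix $W$ of
norm at most one has absolute sum at most one. Split coordinate $j$ into pieces
with weights $|W_{ij}|$, correct the signs, and add the pieces with the gate
$(a,b)\mapsto(a+b,0)$.

For $p=\infty$, split each coordinate of a layer into $s$ copies scaled by
$s^{-1/p'}$. Compute each coordinate of the next layer from its own private
copies. A scalar function that is $1$-Lipschitz in $\ell_\infty$ is
$1$-Lipschitz in $\ell_{p'}$, and remains so when its input and output are
scaled by the same factor. This handles activations. A row of an affine layer
has absolute sum at most one, so it is a chain of gates
$(a,b)\mapsto(\alpha a+\beta b,0)$ with $|\alpha|+|\beta|\le1$, followed by a
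translation. After $L$ layers the accumulated scale is $s^{-L/p'}=1/2$.
\end{proof}

\subsection{Connection to semidefinite certificates}

One may also leave the weights free and certify the Lipschitz constant
afterwards.

\begin{definition}[Quadratic certificate]\label{def:cert}
A \emph{quadratic certificate} of size $s\ge1$ for $f\colon V\to\R$ is an
identity
\begin{equation}\label{eq:cert}
\|x-y\|_2^2-(f(x)-f(y))^2=\|\Psi(x)-\Psi(y)\|_2^2+\sum_{j=1}^sK_j(x,y)
\qquad(x,y\in V),
\end{equation}
where $\Psi$ maps into a Euclidean space of any finite dimension, and each $K_j$
has one of two forms:
\begin{enumerate}
\item $u(x)v(y)$ with $u,v\ge0$;
\item $\bigl(\alpha(a(x))-\alpha(a(y))\bigr)\bigl(\beta(a(x))-\beta(a(y))\bigr)$,
with $a\colon V\to\R$ continuous and $\alpha,\beta$ continuous and nondecreasing.
\end{enumerate}
\end{definition}

Every term on the right is nonnegative, so the identity proves that $f$ is
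$1$-Lipschitz. Consider a network with $s$ neurons $z_j=\sigma_j(a_j)$, where
each $\sigma_j$ has slopes in $[0,1]$, each $a_j$ is affine in $x$ and the
earlier neurons, and $f$ is affine in $(x,z)$. Write a dot for the difference
between the values at two inputs. LipSDP~\cite{FRHMP}, with one multiplier per
neuron, certifies the constant one by finding $\mu_j\ge0$ such that
\[
\|\dot x\|_2^2-\dot f^2-\sum_j\mu_j\dot z_j(\dot a_j-\dot z_j)
\]
is a positive semidefinite form in $(\dot x,\dot z)$. This is a quadratic
certificate of size $s$, with $\Psi$ linear in $(x,z)$, $\alpha=\mu_j\sigma_j$
and $\beta=\mathrm{id}-\sigma_j$. We will need no bound on the weights or the
multipliers.

\section{Relationship between signed couplings and statistical parity}
\label{sec:signed}

A coupling of $S$ and $U$ bounds the bias of a Lipschitz function, because it
gives nonnegative weight to the slack in the Lipschitz condition. For a circuit
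the slack is a sum of contributions from the gates, and each contribution
depends on only a few numbers computed from $x$ and a few computed from $y$.
A weaker object than a coupling therefore suffices. We write
$h[K]=\int K\,dh$.

\begin{definition}[Signed coupling]\label{def:signed}
A \emph{signed coupling} of $S$ and $U$ with \emph{defect} $\epsilon$ is a finite
signed measure $h$ on $V\times V$ such that
\begin{enumerate}
\item[(a)] the marginals of $h$ are $S$ and $U$;
\item[(b)] $|h[u(x)v(y)]|\le\|u\|_{L^2(S)}\|v\|_{L^2(U)}$ for all bounded complex
$u,v$;
\item[(c)] $h(A\times B)\ge-\epsilon$ for all $A,B\subseteq V$.
\end{enumerate}
\end{definition}

An ordinary coupling has defect zero. The total variation of a signed coupling
may be enormous, so a kernel $K$ that is uniformly small can still have large
$h[K]$. Property (b) lets us round the contents of the register in spite of
this. Fix $p\in[1,\infty)$ and put $\cE(a)=h[\,|a(x)-a(y)|^p\,]$.

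\begin{lemma}\label{lem:round}
If $a,a'\colon V\to[-n,n]$ and $|a-a'|\le\delta$ everywhere, then
$|\cE(a)-\cE(a')|\le2p(2n)^p\sqrt\delta$.
\end{lemma}

\begin{proof}
Extend $|z|^p$ from $[-2n,2n]$ with period $4n$. The extension is Lipschitz
with constant $\Lambda=p(2n)^{p-1}$. Its Fourier series
$\sum_jc_je^{i\omega_jz}$, where $\omega_j=\pi j/(2n)$, therefore satisfies
$\sum_j\omega_j^2|c_j|^2\le\Lambda^2$ and converges absolutely. By (b),
replacing $a$ by $a'$ changes $h[e^{i\omega a(x)}e^{-i\omega a(y)}]$ by at most
$2\min\{1,|\omega|\delta\}$. By Cauchy--Schwarz and comparison with an integral,
\[
|\cE(a)-\cE(a')|\le2\Lambda\Bigl(\sum_{j\ne0}\min\{\omega_j^{-2},\delta^2\}\Bigr)^{1/2}
\le2\Lambda\sqrt{8n\delta/\pi}\le2p(2n)^p\sqrt\delta.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:circuit}
Let $f$ be computed by an $\ell_p$-circuit of size $s$ and arity $k$. If $h$ is a
signed coupling of $S$ and $U$ with defect $\epsilon\le(nks)^{-40pk}$, then
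\[
\bias_S(f)^p\le h\bigl[\|x-y\|_p^p\bigr]+n^{-p}.
\]
\end{theorem}

\begin{proof}
Append unary gates that erase every used coordinate other than the output. The
size is now $s'\le n+(k+1)s$. Translate the inputs and outputs of the gates so
that the register stays zero on input $x=0$. This changes $f$ by a constant.
Every gate now fixes the origin, and the register always has $\ell_p$ norm at
most $\|x\|_p\le n$. Put $B=nks\ge4$, $\delta=B^{-16p}$ and
\[
\zeta=p(2n)^p\bigl(3\epsilon(3n/\delta)^{2k}+4k\sqrt{k\delta}\bigr).
\]

Consider a gate $G$, with input $a(x)$ and output $b(x)=G(a(x))$. Round each
coordinate of $a$ toward zero to a multiple of $\delta$, call the result
$\bar a$, and put $\bar b=G(\bar a)$. Then $\|\bar a\|_p,\|\bar b\|_p\le n$ and
$|b_i-\bar b_i|\le k\delta$. The kernel
\[
K(x,y)=\|\bar a(x)-\bar a(y)\|_p^p-\|\bar b(x)-\bar b(y)\|_p^p
\]
takes values in $[0,(2n)^p]$. It depends only on $(\bar a(x),\bar a(y))$, so it
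is constant on each of at most $(3n/\delta)^{2k}$ product sets that partition
$V\times V$. By (c), $h[K]\ge-\epsilon(2n)^p(3n/\delta)^{2k}$. Applying
Lemma~\ref{lem:round} to each input and output coordinate gives
\[
\sum_i\cE(b_i)\le\sum_i\cE(a_i)+\zeta.
\]
The gate leaves the other coordinates unchanged. Summing over the gates,
\begin{equation}\label{eq:telescope}
\cE(f)\le h\bigl[\|x-y\|_p^p\bigr]+s'\zeta.
\end{equation}

It remains to prove a form of Jensen's inequality. Round $f$ to $\bar f$ in the
same way. Let $\Delta=\E_S\bar f-\E_U\bar f$, and let $c$ be a subgradient of
$|z|^p$ at $\Delta$. The kernel
\[
|\bar f(x)-\bar f(y)|^p-|\Delta|^p-c\bigl(\bar f(x)-\bar f(y)-\Delta\bigr)
\]
takes values in $[0,3p(2n)^p]$ and is constant on each of at most
$(3n/\delta)^2$ product sets. By (a), its integral is $\cE(\bar f)-|\Delta|^p$.
Hence $|\Delta|^p\le\cE(\bar f)+3p(2n)^p(3n/\delta)^2\epsilon$. Moreover
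$\bias_S(f)^p\le|\Delta|^p+2p(2n)^{p-1}\delta$. With Lemma~\ref{lem:round} this
yields
\begin{equation}\label{eq:jensen}
\bias_S(f)^p\le\cE(f)+\zeta.
\end{equation}

Finally, $(s'+1)p(2n)^p\le B^{4p}$. Since $(3n/\delta)^{2k}\le B^{36pk}$, both
$3\epsilon(3n/\delta)^{2k}$ and $4k\sqrt{k\delta}$ are at most $B^{-5p}/2$. Thus
$(s'+1)\zeta\le n^{-p}$, and the theorem follows from \eqref{eq:telescope} and
\eqref{eq:jensen}.
\end{proof}

For certificates no rounding is needed.

\begin{theorem}\label{thm:cert}
If $f$ has a quadratic certificate of size $s$, and $h$ is a signed coupling of
$S$ and $U$ with defect $\epsilon$, then
$\bias_S(f)^2\le h[\|x-y\|_2^2]+8ns\epsilon$.
\end{theorem}

\begin{proof}
By (a) and (b), $h[(u(x)-v(y))^2]\ge0$ for bounded real $u,v$. So the term with
$\Psi$ in \eqref{eq:cert} has nonnegative integral. Taking $u=f-\E_Sf$ and
$v=f-\E_Uf$ also gives $h[(f(x)-f(y))^2]\ge\bias_S(f)^2$. It remains to show
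that $h[K_j]\ge-8n\epsilon$. Note that \eqref{eq:cert} forces $0\le K_j\le4n$.

If $K_j=u(x)v(y)$ is not identically zero, then $\sup u\cdot\sup v\le4n$.
Integrating (c) over the level sets of $u$ and $v$ gives $h[K_j]\ge-4n\epsilon$.
If $K_j$ has the second form, let $I$ be the range of $a$. Then
\[
K_j(x,y)=\iint_{I\times I}
\bigl(\mathbf 1_{a(x)>\xi}-\mathbf 1_{a(y)>\xi}\bigr)
\bigl(\mathbf 1_{a(x)>\xi'}-\mathbf 1_{a(y)>\xi'}\bigr)\,d\alpha(\xi)\,d\beta(\xi').
\]
The integrand is the indicator of
$\{a>\max(\xi,\xi')\}\times\{a\le\min(\xi,\xi')\}$ plus the indicator of its
transpose, so its $h$-integral is at least $-2\epsilon$. The total mass of
$d\alpha\,d\beta$ on $I\times I$ is the value of $K_j$ at a maximizer and a
minimizer of $a$, which is at most $4n$.
\end{proof}

\section{Statistical parity from bounded independence}\label{sec:coupling}

\begin{definition}
Let $1\le t\le n$. A distribution $S$ on $V$ is \emph{$t$-wise uniform} if every
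$t$ of its coordinates are independent and uniform on $[-1,1]$.
\end{definition}

We will construct a cheap signed coupling between any such $S$ and $U$. The
work takes place in Gaussian space.

\paragraph{Notation.}
Let $\gamma$ be the standard Gaussian measure on $\R^n$. In this section
$\|F\|_r$ denotes the $L^r(\gamma)$ norm of a function $F$. Let $H_\alpha$ be
the orthonormal Hermite polynomials. Write $F_j$ for the part of the Hermite
expansion of $F$ of degree $j$, and similarly $F_{\le j}$ and $F_{>j}$. For
complex $|z|\le1$ put $T_zF=\sum_jz^jF_j$, and put $P_\tau=T_{e^{-\tau}}$. Then
\[
P_\tau v(x)=\E_{Z\sim\gamma}\,v\bigl(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Z\bigr).
\]
We write $|A|$ for the Euclidean norm of the entries of a tensor $A$. We use two
classical inequalities, valid in every dimension.

\begin{fact}[Nelson~\cite{Nelson}]\label{fact:nelson}
For $q\ge1$ we have $\|T_{q^{-1/2}}v\|_2\le\|v\|_{1+1/q}$. In particular,
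$\|v_j\|_2\le q^{j/2}\|v\|_{1+1/q}$.
\end{fact}

\begin{fact}[Weissler~\cite{Weissler}]\label{fact:weissler}
If $z\in\mathbb C$ satisfies $|1-z^2|\le2(1-|z|^2)$, then
$\|T_zF\|_4\le\|F\|_4$ for all $F\in L^4(\gamma)$.
\end{fact}

\subsection{Smoothed functions are nearly squares}

A polynomial approximation of the square root on $[e^{-q},1]$, to accuracy
$e^{-q}$, needs degree exponential in $q$. We avoid this by showing that a
smoothed function changes slowly \emph{relative to its own value}.

\begin{lemma}\label{lem:derivatives}
Let $q\ge1$, $\tau>0$, $v\colon\R^n\to[e^{-q},1]$ and $F=\sqrt{P_\tau v}$. Then
for all $x$ and all $m\ge1$,
\[
|\nabla^mF(x)|\le m!\,(9q/\tau)^{m/2}.
\]
\end{lemma}

\begin{proof}
Put $g=P_\tau v$. Fix $x$ and let $w(Z)=v(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Z)$, so
that $\E w=g(x)\ge e^{-q}$. Differentiating the Gaussian density gives
\[
\partial^\alpha g(x)=(e^{2\tau}-1)^{-|\alpha|/2}\sqrt{\alpha!}\;\E[wH_\alpha].
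\]
Therefore $|\nabla^mg(x)|\le(2\tau)^{-m/2}\sqrt{m!}\,\|w_m\|_2$. Since
$0\le w\le1$, we have $\|w\|_{1+1/q}\le g(x)^{q/(q+1)}\le e\,g(x)$.
Fact~\ref{fact:nelson} now gives
\begin{equation}\label{eq:relative}
\frac{|\nabla^mg(x)|}{m!\,g(x)}\le e\Bigl(\frac q{2\tau}\Bigr)^{m/2}.
\end{equation}

Let $\rho=\sqrt{\tau/(9q)}$. Give a formal power series
$\sum_m\langle A_m,\xi^{\otimes m}\rangle$, with symmetric tensors $A_m$, the
norm $\sum_m\rho^m|A_m|$. This norm is submultiplicative, because
$|A\otimes A'|=|A||A'|$ and symmetrization is an orthogonal projection. Write
the Taylor series of $g$ at $x$ as $g(x)(1+W)$. By \eqref{eq:relative}, $W$ has
norm at most $e\sum_{m\ge1}18^{-m/2}<1$. The Taylor series of $F-F(x)$ at $x$ is
\[
\sqrt{g(x)}\,\sum_{j\ge1}\binom{1/2}{j}W^j.
\]
It has norm at most one, since $\sum_{j\ge1}|\binom{1/2}j|=1$. In particular
$\rho^m|\nabla^mF(x)|/m!\le1$.
\end{proof}

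These bounds give good polynomial approximations in $L^2$. We are going to
square the approximation, so we need it in $L^4$.

\begin{lemma}\label{lem:L4}
Let $\theta>0$ and $\kappa=\tanh(\theta/2)^{3/2}$. For every real
$F\in L^4(\gamma)$ and integer $N\ge0$ there is a real polynomial $R$ of degree
at most $N$ with $\|P_\theta F-R\|_4\le\kappa^{-1}e^{-\kappa N}\|F\|_4$.
\end{lemma}

\begin{proof}
Define an analytic map $z=\varphi(w)$ of the unit disc into itself by
\[
\frac{1+z}{1-z}=\Bigl(\frac{1+w}{1-w}\Bigr)^{2/3}.
\]
It has real Taylor coefficients, and $\varphi(0)=0$. The argument of
$(1+z)/(1-z)$ lies in $(-\pi/3,\pi/3)$, and its cosine is $(1-|z|^2)/|1-z^2|$.
So Fact~\ref{fact:weissler} applies to every value of $\varphi$.

Expand the $L^2$-valued analytic function
$T_{\varphi(w)}F=\sum_i\varphi(w)^iF_i$ as $\sum_jw^jR^{(j)}$. Since
$\varphi(0)=0$, each $R^{(j)}$ is a real linear combination of $F_0,\dots,F_j$.
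Cauchy's formula, on circles of radius tending to one, gives
$\|R^{(j)}\|_4\le\|F\|_4$. We have $\varphi(w_0)=e^{-\theta}$ for
$w_0=(1-\kappa)/(1+\kappa)\le1-\kappa$. Take $R=\sum_{j\le N}w_0^jR^{(j)}$ and
sum the geometric tail.
\end{proof}

\begin{lemma}\label{lem:square}
Let $q\ge2$, $e^{-q}\le\tau\le1$ and $v\colon\R^n\to[0,1]$. There is a real
polynomial $R$ of degree $O(q^{11/2}\tau^{-3/2})$ such that
\[
\|P_\tau v-R^2\|_2\le4e^{-q}.
\]
\end{lemma}

\begin{proof}
Let $F=\sqrt{P_\tau\max\{v,e^{-q}\}}$, so that $0\le F\le1$ and
$\|P_\tau v-F^2\|_2\le e^{-q}$. It suffices to find $R$ with
$\|F-R\|_4\le e^{-q}$, since then
$\|F^2-R^2\|_2\le\|F-R\|_4\|F+R\|_4\le3e^{-q}$.

Put $\ell=\lceil4q\rceil$, $m=2\ell$ and $J=18e^2m^2q/\tau$. Gaussian
integration by parts gives
\[
\E_\gamma|\nabla^mF|^2=\sum_jj(j-1)\cdots(j-m+1)\,\|F_j\|_2^2.
\]
For $j>J$ each of the $m$ factors is at least $J/2$. By
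Lemma~\ref{lem:derivatives},
\[
\|F_{>J}\|_2^2\le(2/J)^m\,m^{2m}(9q/\tau)^m=e^{-2m}.
\]

Let $\theta=e^{-2}/J$ and $F'=(I-P_\theta)^\ell F$. The operator
$(I-P_\theta)^\ell$ multiplies $F_j$ by a number in
$[0,\min\{1,(\theta j)^\ell\}]$. Hence
$\|F'\|_2\le(\theta J)^\ell+e^{-m}=2e^{-2\ell}$. Also $\|F'\|_\infty\le2^\ell$.
Therefore
\[
\|F'\|_4\le\bigl(\|F'\|_2\|F'\|_\infty\bigr)^{1/2}\le\sqrt2\,e^{-\ell/2}\le e^{-q}/2.
\]
The remainder is $F-F'=P_\theta F''$, where $F''=\sum_{i<\ell}(I-P_\theta)^iF$
satisfies $\|F''\|_\infty\le2^\ell$. Apply Lemma~\ref{lem:L4} to $F''$. Here
$\kappa^{-1}=O((q^3/\tau)^{3/2})$, and so $\ln(1/\kappa)=O(q)$. Degree
$N=O(q/\kappa)$ makes the error $2^\ell\kappa^{-1}e^{-\kappa N}$ at most
$e^{-q}/2$.
\end{proof}

\subsection{The signed coupling}

Let $\iota=2\Phi-1$, where $\Phi$ is the Gaussian distribution function. This
is a $1$-Lipschitz bijection from $\R$ to $(-1,1)$ that turns a Gaussian into a
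uniform variable. Let $(X_\tau,Y_\tau)=(\iota(Z),\iota(Z'))$, where $Z,Z'$ are
standard Gaussians with correlation $e^{-\tau}$. Since $Z-Z'$ has variance at
most $2\tau$,
\begin{equation}\label{eq:cost}
\E|X_\tau-Y_\tau|^p\le(2p\tau)^{p/2}\qquad(p\ge1).
\end{equation}

\begin{theorem}\label{thm:coupling}
There is an absolute constant $C_0\ge8$ with the following property. Let $S$ be
$t$-wise uniform, let $q\ge\max\{2,\ln n\}$, and suppose that
$\tau=C_0q^4t^{-2/3}$ is at most one. Then $S$ and $U$ have a signed coupling
$h$ with defect $4e^{-q}$ such that, for every coordinate $i$ and every bounded
$\phi$,
\begin{equation}\label{eq:pairs}
\bigl|h[\phi(x_i,y_i)]-\E\,\phi(X_\tau,Y_\tau)\bigr|\le e^{-q}\sup|\phi|.
\end{equation}
\end{theorem}

\begin{proof}
Apply $\iota^{-1}$ to every coordinate. Then $U$ becomes $\gamma$, and every $t$
coordinates of $S$ become independent standard Gaussians. So $S$ and $\gamma$
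give the same expectation to each polynomial of degree at most $t$. Put
$N=\lfloor t/4\rfloor$. The assumption $\tau\le1$ implies $N\ge t/8$. Note also
that $\tau\ge1/n\ge e^{-q}$. Define
\[
h(dx,dy)=\sum_{|\alpha|\le2N}e^{-\tau|\alpha|}H_\alpha(x)H_\alpha(y)\;S(dx)\,\gamma(dy).
\]
The polynomials in this sum are orthonormal for $S$ as well as for $\gamma$.
This gives property (a) of Definition~\ref{def:signed}. Property (b) follows
from the Cauchy--Schwarz and Bessel inequalities.

For (c), let $v$ be the indicator of $B$. Then
\[
h(A\times B)=\E_S\bigl[\mathbf 1_A\cdot(P_\tau v)_{\le2N}\bigr].
\]
Take $R$ from Lemma~\ref{lem:square}. Its degree is $O(C_0^{-3/2}t)$, which is at
most $N$ if $C_0$ is large enough. Thus
\[
(P_\tau v)_{\le2N}=R^2+Q,\qquad Q=(P_\tau v-R^2)_{\le2N}.
\]
Since $Q^2$ has degree at most $t$, we get $\|Q\|_{L^2(S)}=\|Q\|_2\le4e^{-q}$.
The term $R^2$ is nonnegative everywhere, in particular on the support of $S$.
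Hence $h(A\times B)\ge-4e^{-q}$.

For \eqref{eq:pairs}, integrate out the coordinates $y_j$ with $j\ne i$. Only the
multi-indices supported on $i$ survive. So the marginal of $h$ on $(x_i,y_i)$
has density $\sum_{j\le2N}e^{-\tau j}H_j(x_i)H_j(y_i)$ with respect to the
standard Gaussian measure on $\R^2$. By Mehler's formula, the full series is the
density of $(Z,Z')$. The omitted terms have $L^2$ norm at most
$e^{-2\tau N}/\sqrt{2\tau}$. This is at most $e^{-q}$, because $\tau N\ge q$ and
$\tau\ge e^{-q}$.
\end{proof}

We can now prove the main theorem on parity.

\begin{theorem}\label{thm:parity}
Let $S$ be $t$-wise uniform on $[-1,1]^n$.
\begin{enumerate}
\item If $f$ is computed by an $\ell_p$-circuit of size $s$ and arity $k$, where
$1\le p<\infty$, then
\[
\bias_S(f)=O\bigl(n^{1/p}\,t^{-1/3}\,p^{5/2}k^2\log^2(nks)\bigr).
\]
\item If $f$ has a quadratic certificate of size $s$, then
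$\bias_S(f)=O\bigl(n^{1/2}\,t^{-1/3}\log^2(ns)\bigr)$.
\item If $f$ is an $\ell_\infty$-network of size $s$, depth $L$ and arity $k$,
then $\bias_S(f)=O\bigl(t^{-1/3}L^{5/2}k^2\log^5s\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, take $q=41pk\ln(nks)$ and $\tau=C_0q^4t^{-2/3}$. We must show
that $\bias_S(f)=O(n^{1/p}\sqrt{p\tau})$. If $\tau>1$, this holds because $f$ is
$1$-Lipschitz and $V$ has diameter $2n^{1/p}$. Otherwise
Theorem~\ref{thm:coupling} gives a signed coupling with defect
$4e^{-q}\le(nks)^{-40pk}$. By Theorem~\ref{thm:circuit}, \eqref{eq:cost} and
\eqref{eq:pairs},
\[
\bias_S(f)^p\le n(2p\tau)^{p/2}+n2^pe^{-q}+n^{-p}.
\]
Take $p$-th roots and use $e^{-q/p}\le1/n\le\sqrt\tau$.

For the second part, take $q=4\ln(ns)$. The case $\tau>1$ is again trivial.
Otherwise Theorem~\ref{thm:cert} gives
$\bias_S(f)^2\le2n\tau+4ne^{-q}+32nse^{-q}=O(n\tau)$.

For the third part we may assume $2\le k\le s$. Apply Lemma~\ref{lem:networks}
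and then the first part with $p=L\log_2s$. Since $s\ge n$, we have
$n^{1/p}\le2$.
\end{proof}

\begin{open}
Can $t^{-1/3}$ be replaced by $t^{-1/2}$? This would follow if
Lemma~\ref{lem:L4} held with $\kappa$ of order $\theta$, as it does in $L^2$.
\end{open}

\section{A fair classifier that cannot be built from fair parts}
\label{sec:separation}

It remains to find a $t$-wise uniform group that an efficient fair classifier
can recognize.

Let $b\ge3$, $m=2^b$ and $n=bm$. Take the Reed--Solomon code of length $m$ and
dimension $m/2$ over the field with $m$ elements. Write each symbol as $b$
signs, and call the resulting set $\cC\subseteq\{\pm1\}^n$. Any $m/2$ symbols of
a random codeword are independent and uniform. A codeword can be recovered in
polynomial time from fewer than $m/4$ symbol errors~\cite{WB}.

Let $S$ be the distribution of $(c_1\xi_1,\dots,c_n\xi_n)$, where $c$ is uniform
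in $\cC$ and the $\xi_i$ are independent and uniform on $[0,1]$. Then $S$ is
$t$-wise uniform with $t=n/(2b)$. For $1\le p\le\infty$ define the metric
\[
d_p(x,y)=\lambda_p\|x-y\|_p,\qquad\lambda_p=256\,b^2\,n^{-1/p}.
\]

\begin{theorem}\label{thm:separation}
For this group $S$ and these metrics the following hold.
\begin{enumerate}
\item There is a classifier $M^*$ that is fair for every $d_p$ and satisfies
$\E_SM^*\ge1-e^{-m/96}$ and $\E_UM^*\le2^{-m/8}$. It is computed exactly by a
ReLU network that can be constructed in time polynomial in $n$.
\item Let $1\le p<\infty$ and $\Lambda\ge1$. If $M$ is fair by construction for
$\Lambda d_p$, with size $s$ and arity $k$, then
\[
\bias_S(M)=O\bigl(\Lambda\,n^{-1/3}\log^3n\cdot p^{5/2}k^2\log^2(nks)\bigr).
\]
\item If $M/(\Lambda\lambda_2)$ has a quadratic certificate of size $s$, then
$\bias_S(M)=O\bigl(\Lambda\,n^{-1/3}\log^3n\,\log^2(ns)\bigr)$.
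\end{enumerate}
In particular, fix $p$ and $k$, and ask for bias at least a positive constant
in part 2 or 3. Then $\Lambda=1$ requires $s\ge2^{\tilde\Omega(n^{1/6})}$, and
$s\le2^{n^\eta}$ requires $\Lambda\ge\tilde\Omega(n^{1/3-2\eta})$.
\end{theorem}

\begin{proof}
Parts 2 and 3 follow from Theorem~\ref{thm:parity}, since
$\lambda_pn^{1/p}t^{-1/3}=O(n^{-1/3}\log^3n)$. We prove part 1. Let $\clip$
denote truncation to $[0,1]$, let $\theta=1/(16b)$, and let
$\chi(z)=\clip(1-z/\theta)$. Define
\[
\psi_c(x)=\sum_{i=1}^n\chi(c_ix_i),\qquad
M_c(x)=\clip\Bigl(2-\frac{16\,\psi_c(x)}m\Bigr),\qquad
M^*=\max_{c\in\cC}M_c.
\]

\emph{Fairness.} Each $M_c$ is Lipschitz in $\ell_1$ with constant
$16/(m\theta)=\lambda_1$, and hence so is $M^*$. By H\"older's inequality,
$d_1\le d_p$.

\emph{Accuracy.} If $x\sim S$ is generated from $c$, then $\psi_c(x)$ is a sum of
independent variables in $[0,1]$, and it has mean $n\theta/2=m/32$. By the
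Chernoff bound it exceeds $m/16$ with probability at most $e^{-m/96}$. Outside
this event $M^*(x)=1$. Conversely, if $M^*(x)>0$, then $\psi_c(x)<m/8$ for some
$c$. The signs of $x$ then differ from $c$ in fewer than $m/8$ symbols. Under
$U$ this has probability at most $m^{m/2}\,2^m\,m^{m/8}/m^m\le2^{-m/8}$.

\emph{The network.} A ReLU network is continuous and cannot take signs, so we
try several thresholds. Choose $n+1$ disjoint, equally spaced intervals
$I_0,\dots,I_n\subset(0,\theta/2)$ of length $\theta/(8n)$, and let $J_j$ be the
middle third of $I_j$. Let $\sigma_j$ equal $-1$ to the left of $J_j$ and $1$ to
the right, and be linear on $J_j$. Let $\omega_j\colon\R\to[0,1]$ equal $0$ on
$J_j$ and $1$ outside $I_j$, and be linear in between. Put
$w_j(x)=\min_i\omega_j(x_i)$.

Take a Boolean decoding circuit of polynomial size that always outputs a
codeword, using a fixed one when decoding fails. Implement its gates by
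$\min$, $\max$ and negation. Apply it to $(\sigma_j(x_i))_{i\le n}$, and call the
output $c^j\in[-1,1]^n$. Put
\[
\psi^j=\sum_i\Bigl(\min\bigl\{\chi(x_i),\tfrac{1+c_i^j}2\bigr\}
+\min\bigl\{\chi(-x_i),\tfrac{1-c_i^j}2\bigr\}\Bigr),\qquad
M^j=\clip\Bigl(2-\frac{16\,\psi^j}m\Bigr).
\]
The function $\max_j\min\{M^j,w_j\}$ is a ReLU network of polynomial size. We
claim that it equals $M^*$.

It is nonnegative. If $w_j(x)>0$, the decoder receives Boolean inputs, so $c^j$
is a codeword and $M^j(x)=M_{c^j}(x)\le M^*(x)$. Hence the network never exceeds
$M^*$. Now suppose that $M^*(x)=M_c(x)>0$. Some $I_j$ contains none of the $n$
coordinates of $x$, and for this $j$ we have $w_j(x)=1$. Each $i$ with
$\sigma_j(x_i)\ne c_i$ contributes at least $1/2$ to $\psi_c(x)<m/8$. There are
therefore fewer than $m/4$ errors, so $c^j=c$ and $M^j(x)=M^*(x)$.
\end{proof}

\begin{remark}
The network in part 1 passes through a decoder that magnifies small
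differences. It is fair because it happens to equal a maximum of exponentially
many fair classifiers. Parts 2 and 3 show that no small gate-by-gate account
of fairness exists for any classifier with comparable accuracy.
\end{remark}

\subsection{Two other routes to fairness}

\paragraph{Adding noise.}
Adding Gaussian noise of variance $\sigma^2$ to each feature makes any
classifier $1/(\sigma\sqrt{2\pi})$-Lipschitz in $\ell_2$. For this guarantee to
imply fairness for $d_2$, one needs $\sigma=\tilde\Omega(\sqrt n)$. Much less
noise already hides $S$. Take the densities of the two noisy populations with
respect to the noise distribution. Their squared $L^2$ distance is
\[
\iint e^{\langle x,x'\rangle/\sigma^2}\,d(S-U)(x)\,d(S-U)(x')
\le4\sum_{j>t}\frac{(n/\sigma^2)^j}{j!},
\]
since the terms of degree at most $t$ vanish. So the bias is at most $2^{-t/2}$
as soon as $\sigma^2\ge2en/t=4eb$.

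\paragraph{Distance to a polytope.}
The distance to a set is always $1$-Lipschitz, and the $\ell_1$ distance to a
polytope can be found by linear programming. For a sign vector $y$, the
$\ell_1$ distance to the convex hull of $\cC$ is $\min_{c\in\cC}\|c-y\|_1$. This
is $\Omega(n)$ on average, because $|\cC|=2^{n/2}$. No small relaxation of the
hull retains this margin.

\begin{proposition}
Let $\cC\subseteq P\subseteq V$, where $P$ is a linear image of a polytope with
$s$ facets. For uniform $y\in\{\pm1\}^n$,
\[
\E\,\dist_1(y,P)=O\bigl(n\,t^{-1/3}\log^2(ns)\bigr).
\]
\end{proposition}

\begin{proof}
For $z\in V$ we have $\|z-y\|_1=n-\langle z,y\rangle$, which is affine in $z$.
Linear programming duality, as in~\cite{Yannakakis}, gives
\[
\|c-y\|_1-\dist_1(y,P)=\sum_{j\le s}u_j(c)v_j(y)\qquad(c\in\cC)
\]
with $u_j,v_j\ge0$. Each term is at most $2n$. Take $q=4\ln(ns)$; as before we
may assume $\tau\le1$. Substitute the sign vectors of the two individuals for
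$c$ and $y$, and integrate against the signed coupling of
Theorem~\ref{thm:coupling}. The right side contributes at least $-8nse^{-q}$.
The variables $X_\tau$ and $Y_\tau$ have different signs with probability
$\arccos(e^{-\tau})/\pi=O(\sqrt\tau)$. By \eqref{eq:pairs}, the term $\|c-y\|_1$
therefore contributes $O(n\sqrt\tau)$.
\end{proof}

\section{Discussion and Future Directions}

The Lipschitz condition constrains what a classifier does. A modular design
rule also constrains how it is computed. We have seen that the second
constraint can cost almost all of the utility on a task where the first costs
almost none. Poor accuracy of a certified model is therefore not, by itself,
evidence that fairness is expensive.

\subsection{Stronger certificates}
Definition~\ref{def:cert} allows squares of differences, but not general
squares $(\sum_iu_i(x)v_i(y))^2$. Does the separation hold for all
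sum-of-squares certificates built from few functions $u_i,v_i$? A natural
approach is to seek a version of Lemma~\ref{lem:square} for functions with
positive semidefinite values.

\subsection{Other metrics}
For $p=\infty$ a wire can be copied at no cost, and the accounting of
Section~\ref{sec:signed} loses a factor at each layer. We do not know whether a
polynomial gap persists for $\ell_\infty$-networks of unrestricted depth.

\subsection{When is modular design enough?}
Theorem~\ref{thm:parity} shows that a small modular classifier can separate a
group from the uniform population by a constant bias, in the normalized
metric, only if the difference is already present in the joint distribution of
a few features. It would be valuable to find a converse: a natural condition on
two populations under which a small circuit attains a constant fraction of
their Earthmover distance.

\end{document}
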